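# The complexity of choosing diagonal shifts in shift-splitting methods for nonsymmetric saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parameterized extended shift-splitting (PESS) iteration for a saddle point matrix $\mathfrak A$ of order $N$ uses the splitting matrix $\Omega+l\mathfrak A$. We study how hard it is to choose $\Omega$ among the positive diagonal matrices. The cost of a choice is $1/(1-\rho^2)$, where $\rho$ is the spectral radius of the iteration matrix. For a nonsymmetric positive definite (1,1) block, the answer changes at $l=\frac12$. For each fixed $l\le\frac12$, it is NP-hard to distinguish an optimal cost of at most $N$ from one of at least $2^N$. For each fixed $l>\frac12$, with the shifts restricted so that the scaled splitting matrix is well conditioned, a polynomial-time algorithm attains the square of the optimal cost up to a polynomial factor in $N$. No smaller exponent is attainable unless P = NP. If the (1,1) block is only positive semidefinite, deciding whether the iteration with $l=\frac12$ converges for every diagonal shift is complete for the universal theory of the reals. Without definiteness, deciding whether it converges for some diagonal shift is NP-hard. The last two results show that recognizing D-stable matrices is $\forall\mathbb R$-complete, and that stabilization by a positive diagonal factor is NP-hard.

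**KEYWORDS**

computational complexity, D-stability, optimal parameter, saddle point problem, shift-splitting

## 1 | INTRODUCTION

We are concerned with linear systems whose coefficient matrix has the saddle point form

$$\mathfrak A=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\in\mathbb R^{N\times N},\tag{1}$$

where $A$ is square and $B$ has full column rank; Reference 1 surveys their applications. A matrix is called positive (semi)definite if its Hermitian part is so. The usual hypothesis on (1) is that $A$ is nonsymmetric and positive definite.

Bai et al. [2] introduced shift-splitting for positive definite systems, and Cao et al. [3] carried it over to saddle point problems. Later work enlarged the set of parameters. The two diagonal blocks received different shifts in References 4 and 5. Zheng and Lu [6] used matrices as shifts, Huang et al. [7] put a weight $l$ on $\mathfrak A$, and Wang and Li [8] combined the two ideas. For nonsymmetric $A$, Vakili et al. [9] proposed the PESS method, with the splitting matrix

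$$\mathcal P=\Omega+l\mathfrak A,\qquad \Omega=\operatorname{diag}(\hat\alpha P,\hat\beta Q),$$

where $P$ and $Q$ are symmetric positive definite.

Two questions recur in these papers. The first is whether the iteration converges for all shifts. It does when $A$ is positive definite and $l\ge\frac12$; see Reference 9. The second is how to find the best parameters, which is described as difficult in References 9 and 10. Vakili et al. replace the spectral radius by a Frobenius norm, and they note that the conditioning of the inner system limits the choice. For comparison, when a symmetric positive definite system is solved with $l=\frac12$, finding the best diagonal shift amounts to minimizing a condition number by diagonal scaling. This can be done by convex optimization [11].

We study both questions for positive diagonal $\Omega$. Such shifts are as cheap to use as scalar ones, since they give the inner matrix $\hat\alpha P+lA+(l^2/\hat\beta)BQ^{-1}B^T$ the same sparsity pattern. We measure the cost of the stationary iteration by $k=1/(1-\rho^2)$, and write $k_*$ for its infimum. The results are as follows.

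I. Let $A$ be positive definite and fix $l\le\frac12$. It is NP-hard to distinguish $k_*\le N$ from $k_*\ge2^N$ (Theorem 3(a)).

II. Let $A$ be positive definite, and fix $l>\frac12$ and a bound on $l\|\Omega^{-1/2}\mathfrak A\Omega^{-1/2}\|$. A shift with $k=O(N^8k_*^2)$ can be computed in polynomial time (Theorem 4). Unless P = NP, the exponent 2 cannot be lowered, whatever power of $N$ is allowed (Theorem 3(b)).

III. If $A$ is only positive semidefinite and $l=\frac12$, deciding convergence for all diagonal shifts is $\forall\mathbb R$-complete. For general $A$, it is coNP-hard for each fixed $l\ge\frac12$ (Theorem 1).

IV. For general $A$ and each fixed $l\le\frac12$, deciding convergence for some diagonal shift is NP-hard (Theorem 2).

Results III and IV concern two old problems of matrix theory. A real matrix $M$ is *D-stable* if all eigenvalues of $DM$ have positive real part for every positive diagonal $D$. It is *D-stabilizable* if this holds for some such $D$. The first notion goes back to Arrow and McManus [12]. The second goes back to Fisher and Fuller [13]; see also Ballantine [14]. Many sufficient conditions for D-stability are known, but explicit characterizations are available only for small orders and special classes; see the survey of Kushel [15]. Chen et al. [16] expressed D-stability through a structured singular value. This reduces D-stability to a hard problem, but gives no lower bound. We know of no earlier proof that either problem is hard.

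The closest hardness results concern robust nonsingularity [17], P-matrices [18], the complex structured singular value [19], and stabilization with bounded parameters [20]. From References 17 and 18 we borrow the use of a rank-one term to turn a determinant into a bilinear form. Optimization over complex numbers of modulus one is also the source of hardness in Reference 19. The particular difficulty here is that all $N$ shifts are free positive numbers, so that a reduction cannot simply fix some of them or confine them to intervals.

Section 2 states the selection problem and collects the tools. Section 3 treats the convergence questions. Section 4 proves the lower bounds for the optimal shift, and Section 5 gives the matching algorithm. Conclusions are drawn in Section 6.

## 2 | DESCRIPTION OF THE PESS ITERATION AND THE SHIFT SELECTION PROBLEM

Throughout, a *shift* is a matrix $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_N)$ with all $\omega_j>0$, and $l>0$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, $e$ is the vector of ones, and $\mathrm i$ is the imaginary unit. We often use that an $N\times N$ matrix with entries of modulus at most one has norm at most $N$.

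The PESS iteration for $\mathfrak Ax=b$ is

$$x^{(j+1)}=x^{(j)}+(\Omega+l\mathfrak A)^{-1}(b-\mathfrak Ax^{(j)}).$$

Its iteration matrix and the scaled coefficient matrix are

$$\Gamma=I-(\Omega+l\mathfrak A)^{-1}\mathfrak A,\qquad K=\Omega^{-1/2}\mathfrak A\Omega^{-1/2}.$$

Replacing $\Omega$ by $\Omega/t$ replaces $K$ by $tK$. As in Reference 9, the eigenvalues of $\Gamma$ are $\mu=1-\lambda/(1+l\lambda)$, where $\lambda$ runs over the eigenvalues of $K$. Hence

$$1-|\mu|^2=\frac{2\operatorname{Re}\lambda+(2l-1)|\lambda|^2}{|1+l\lambda|^2}.\tag{2}$$

The numerator is negative at $\lambda=-1/l$. Therefore the iteration is well defined and convergent if and only if

$$2\operatorname{Re}\lambda+(2l-1)|\lambda|^2>0\quad\text{for every eigenvalue }\lambda\text{ of }K.\tag{3}$$

In that case we put

$$k(\Omega,l)=\frac1{1-\rho(\Gamma)^2},$$

and otherwise $k(\Omega,l)=\infty$. The reciprocal $-1/\ln\rho(\Gamma)$ of the asymptotic rate of convergence lies between $2k-2$ and $2k$. Thus $k$ measures the number of steps per digit of accuracy.

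For $l>\frac12$ the minimization of $k$ needs a restriction. Indeed, $\Omega\to0$ gives $\rho(\Gamma)\to|1-1/l|$, but the inner system then becomes the original one. Given $\theta\in[1,\infty]$, we call $(\Omega,l)$ *admissible* if

$$l\|K\|\le\theta.$$

When $A$ is positive definite, this ensures that $\Omega^{-1/2}\mathcal P\Omega^{-1/2}=I+lK$ has condition number at most $1+\theta$. The value $\theta=\infty$ means no restriction. We define

$$k_*(l,\theta)=\inf\{k(\Omega,l):(\Omega,l)\text{ is admissible}\},\qquad k_*(\theta)=\inf_{l>0}k_*(l,\theta).$$

The first lemma is an elementary half-plane version of a resolvent estimate of Davies and Simon [21].

**Lemma 1.** *Let $M\in\mathbb C^{N\times N}$ be positive semidefinite. Then $\|M\|\le2N\rho(M)$. Moreover, for every real $\varphi$, the matrix $M$ has an eigenvalue $\lambda$ with*

$$|\lambda-\mathrm i\varphi|\le2N\sigma_{\min}(M-\mathrm i\varphi I).$$

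*Proof.* By a unitary similarity we may take $M$ upper triangular. The $2\times2$ principal minors of $M+M^*$ give $|m_{ij}|^2\le4\operatorname{Re}m_{ii}\operatorname{Re}m_{jj}$ for $i<j$. So every entry has modulus at most $2\rho(M)$, which proves the first claim. The second is trivial if $M-\mathrm i\varphi I$ is singular. Otherwise, apply the first claim to its inverse, which is also positive semidefinite. ∎

**Lemma 2.** *Let $A$ be positive definite and $\theta<\infty$. If $(\Omega,l)$ is admissible and $k(\Omega,l)<\infty$, then*

$$\|K\|\le8\theta N,\qquad\|K^{-1}\|\le4N\,k(\Omega,l).$$

*Proof.* The matrix $K$ is nonsingular and positive semidefinite. If $l\ge\frac14$, then $\|K\|\le4\theta$. If $l<\frac14$, then (3) gives $\rho(K)<4$, so $\|K\|\le8N$ by Lemma 1.

The same lemma provides an eigenvalue with $|\lambda|\le2N/\|K^{-1}\|$. For this eigenvalue,

$$1/k(\Omega,l)\le1-|\mu|^2\le2|1-\mu|\le2|\lambda|.\qquad∎$$

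In all complexity statements, the input matrices have rational entries written in binary. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. Their complements form the class $\forall\mathbb R$, which contains coNP. We use the following published results.

**Lemma 3.**

*(a) (Reference 22.) It is $\exists\mathbb R$-complete to decide whether the vertices of a graph can be mapped to the plane, not necessarily injectively, so that every edge has length one.*

*(b) (Reference 23.) It is NP-complete to decide whether a graph is 3-colorable. It is also NP-complete to decide, given a bipartite graph and an integer $h$, whether the graph contains a complete bipartite subgraph with $h$ vertices on each side.*

*(c) (Reference 24.) Satisfiability is NP-complete for formulas in conjunctive normal form in which every clause has three literals on distinct variables and every variable occurs at most four times.*

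*(d) (References 13 and 14.) If all leading principal minors of a real matrix $M$ are positive, then there is a positive diagonal $D$ such that all eigenvalues of $DM$ are real and positive.*

## 3 | THE COMPLEXITY OF DECIDING CONVERGENCE

In this section $A$ is not assumed to be positive definite. With a square matrix $M$ we associate

$$\mathfrak A_M=M\oplus\begin{pmatrix}1&1\\-1&0\end{pmatrix}.$$

This matrix has the form (1), with $A=M\oplus1$ and $B$ the last unit vector. The $2\times2$ block keeps a positive trace and determinant under positive diagonal scaling, so it is D-stable. Hence $\mathfrak A_M$ is D-stable, or D-stabilizable, exactly when $M$ is.

We first encode a subspace in a matrix. Let $\mathcal U\subset\mathbb R^r$ be a subspace with a rational basis, and let $\Pi$ be the orthogonal projector onto it, acting also on $\mathbb C^r$. Let $\tau\ge1$ be rational, with

$$\tau\|\Pi e\|^2<r.\tag{4}$$

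Define

$$Z=\begin{pmatrix}0&0&0&\frac\tau r ee^T\\ I&0&0&0\\0&\Pi&0&0\\0&0&I&0\end{pmatrix},\qquad M=(I-Z)(I+Z)^{-1},\tag{5}$$

and

$$\eta=\frac1r\max\{\|\Pi z\|^2:z\in\mathbb C^r,\ |z_1|=\dots=|z_r|=1\}.$$

**Lemma 4.** *The matrix $M$ in (5) is well defined and nonsingular, and it has the following properties.*

*(a) If $\tau=1$, then $M$ is positive semidefinite.*

*(b) If $\tau\eta<1$, then $M$ is D-stable.*

*(c) Let $D=\operatorname{diag}(d_1,\dots,d_r)$ be positive and $\Omega=\operatorname{diag}(D,D,D^{-1},D^{-1})$. Let $|s|=1$ and $\operatorname{Re}s\ge0$. Then $-s$ is an eigenvalue of $\Omega^{-1}M$ if and only if $\tau\|\Pi w(s)\|^2=r$, where*

$$w_j(s)=\left(\frac{1-sd_j}{1+sd_j}\right)^2.$$

*Proof.* Let $\Theta=\operatorname{diag}(\Theta_1,\dots,\Theta_4)$ be a complex diagonal matrix. The equation $y=\Theta Zy$ reads

$$y_1=\tfrac\tau r(e^Ty_4)\Theta_1e,\qquad y_2=\Theta_2y_1,\qquad y_3=\Theta_3\Pi y_2,\qquad y_4=\Theta_4y_3.$$

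It has a nonzero solution if and only if

$$\tau\,v^T\Pi w=r,\qquad\text{where}\quad w=\Theta_1\Theta_2e,\quad v=\Theta_3\Theta_4e.\tag{6}$$

By (4), this fails for $\Theta=\pm I$. So $I-Z$ and $I+Z$ are nonsingular.

If $\tau=1$, then $\|Z\|\le1$. For real $x=(I+Z)y$ we obtain $x^TMx=\|y\|^2-\|Zy\|^2\ge0$, which is (a).

Now let $\Omega$ be any positive diagonal matrix and $\operatorname{Re}s\ge0$. Then

$$(M+s\Omega)(I+Z)=(I+s\Omega)(I-\Theta Z),\qquad\Theta=(I+s\Omega)^{-1}(I-s\Omega).$$

Thus $-s$ is an eigenvalue of $\Omega^{-1}M$ exactly when (6) holds for this $\Theta$. The entries of $v$ and $w$ have modulus at most one. By convexity, $\|\Pi v\|^2\le r\eta$ and $\|\Pi w\|^2\le r\eta$. Hence $|v^T\Pi w|\le r\eta$, and (b) follows.

In the setting of (c) we have $w=w(s)$. Since $\bar s=1/s$, we also have $v_j=((d_j-s)/(d_j+s))^2=\bar w_j$. So (6) becomes $\tau\|\Pi w(s)\|^2=r$. ∎

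Note that

$$w_j(\mathrm i)=\exp(-4\mathrm i\arctan d_j),\tag{7}$$

which takes every value of modulus one except $1$ as $d_j$ runs over $(0,\infty)$.

**Theorem 1.**

*(a) Deciding whether a rational matrix is D-stable is $\forall\mathbb R$-complete, even for nonsingular positive semidefinite matrices. So is deciding whether the PESS iteration with $l=\frac12$ converges for every shift, even if $\mathfrak A$ is nonsingular and $A$ is positive semidefinite.*

*(b) It is NP-hard to distinguish matrices $M$ for which some $\Omega^{-1}M$ has an eigenvalue with negative real part from D-stable matrices. For every fixed $l\ge\frac12$ and general $A$, deciding whether the PESS iteration converges for every shift is coNP-hard.*

*Proof.* (a) By (3), the iteration with $l=\frac12$ converges for every shift exactly when $\mathfrak A$ is D-stable. In view of the matrices $\mathfrak A_M$, it suffices to prove the statement on D-stability.

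A matrix $M$ fails to be D-stable if and only if $Mx=\lambda\Omega x$ has a solution with $x\ne0$, $\operatorname{Re}\lambda\le0$ and all $\omega_j>0$. So the problem lies in $\forall\mathbb R$.

For hardness, take a graph as in Lemma 3(a) and add a disjoint triangle, which does not change the answer. Orient its $r$ edges, and let $\mathcal U$ consist of the vectors $(\xi_u-\xi_v)_{uv}$, where $\xi$ is a real function on the vertices. Because of the triangle, $e\notin\mathcal U$. So (4) holds with $\tau=1$, and $M$ can be computed in polynomial time. It is nonsingular and positive semidefinite by Lemma 4.

Identify the plane with $\mathbb C$. The graph has a realization with unit edges if and only if $\mathcal U+\mathrm i\,\mathcal U$ contains a vector $z$ with all $|z_j|=1$, that is, if and only if $\eta=1$.

If $\eta<1$, then $M$ is D-stable by Lemma 4(b). If $\eta=1$, multiply $z$ by a number of modulus one so that no entry equals $1$. By (7), we can choose $D$ with $w(\mathrm i)=z$. Lemma 4(c) then gives the eigenvalue $-\mathrm i$, so $M$ is not D-stable.

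(b) We use the standard encoding of colors by cube roots. Take a graph with $p$ vertices and at least one edge. Index the coordinates of $\mathbb R^r$ by its vertices and edges, and put

$$\mathcal U=\{z:z_u+z_v+z_{uv}=0\text{ for every edge }uv\},\qquad\tau=1+\frac1{12p^2r}.$$

For every $z\in\mathbb C^r$ and every edge $uv$,

$$\|z\|^2-\|\Pi z\|^2\ge\tfrac13|z_u+z_v+z_{uv}|^2.\tag{8}$$

In particular $\|\Pi e\|^2\le r-3$, and (4) holds.

Suppose that the graph is 3-colorable. Use the three cube roots of $-1$ as colors, and give each edge the color missing at its ends. This defines $z\in\mathcal U+\mathrm i\,\mathcal U$. By (7), $z=w(\mathrm i)$ for a matrix $D$ with $\arctan d_j\in\{\pi/12,\pi/4,5\pi/12\}$. For these values $|w_j(1)|\le\frac13$. Hence

$$\tau\|\Pi w(1)\|^2<r<\tau\|\Pi w(\mathrm i)\|^2.$$

By continuity, $\tau\|\Pi w(s)\|^2=r$ at some point $s$ of the open arc from $1$ to $\mathrm i$. Lemma 4(c) gives an eigenvalue $-s$ with negative real part.

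Suppose next that the graph is not 3-colorable, and let all $|z_j|=1$. We claim that some edge has $|z_u+z_v+z_{uv}|>\delta$, where $\delta=1/(2p)$.

Otherwise, the angle $\vartheta\in[0,\pi]$ between $z_u$ and $z_v$ satisfies $|2\cos(\vartheta/2)-1|\le\delta$ on every edge. By concavity,

$$|2\cos(\vartheta/2)-1|\ge\frac3{2\pi}\left|\vartheta-\frac{2\pi}3\right|.$$

Measure arguments in units of $2\pi/3$, modulo 3, relative to one vertex in each connected component. Across each edge the argument then changes by $\pm1$, with an error of at most $\delta$. So the argument of $z_u$ is within $(p-1)\delta$ of an integer $c_u$. On an edge, $c_u-c_v$ is within $(2p-1)\delta<1$ of $\pm1$ modulo 3. Thus $c$ is a proper 3-coloring, a contradiction.

The claim and (8) give $\eta\le1-1/(12p^2r)$. Hence $\tau\eta<1$, and $M$ is D-stable. This proves the first assertion.

Finally, let $l\ge\frac12$. If $M$ is D-stable, then (3) holds for $\mathfrak A_M$ and every shift. If some shift produces an eigenvalue with negative real part, then (3) fails for a large multiple of that shift. ∎

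*Remark 1.* Unless NP = coNP, no family of certificates that have polynomial size and can be checked in polynomial time covers all D-stable matrices. The same is true of proofs of unconditional convergence for $l=\frac12$, as soon as "positive definite" is weakened to "positive semidefinite".

We turn to the existence of one convergent shift.

**Theorem 2.** *Deciding whether a nonsingular rational matrix is D-stabilizable is NP-hard. For every fixed $l\in(0,\frac12]$ and general $A$, it is NP-hard to decide whether the PESS iteration converges for some shift.*

*Proof.* Let $l\le\frac12$. Condition (3) implies $\operatorname{Re}\lambda>0$. Conversely, if all $\operatorname{Re}\lambda>0$, then (3) holds for a large multiple of the shift. So the second statement follows from the first, applied to $\mathfrak A_M$.

Call a complete bipartite subgraph with $h$ vertices on each side an *$h$-biclique*. Take a bipartite graph and an integer $h_0\ge1$ as in Lemma 3(b). We may assume that both sides have the same size, which is at least $h_0$. Replace each vertex by two copies, and put $h=2h_0-1$. The new graph has $p\ge h+1$ vertices on each side. If the old graph has an $h_0$-biclique, the new one has an $(h+1)$-biclique. Otherwise the new one has no $h$-biclique.

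For vertices $i$ and $j$ on opposite sides, let $\nu_{ij}=0$ if they are adjacent and $\nu_{ij}=1$ if not. Put

$$L=2p^2,\qquad\gamma=\frac{Lh}{Lh^2+1},\qquad E_{ij}=\frac{L-2\nu_{ij}}{Lh^2+1},$$

and

$$M=\begin{pmatrix}I&-E\\0&I\end{pmatrix}+\begin{pmatrix}-\gamma e\\e\end{pmatrix}\begin{pmatrix}e\\-\gamma e\end{pmatrix}^T.$$

Let $X$ and $Y$ be subsets of the two sides, and let $\nu(X,Y)$ be the number of nonadjacent pairs in $X\times Y$. By the determinant formula for a rank-one update, the principal minor of $M$ on $X\cup Y$ equals

$$1-\gamma(|X|+|Y|)+\sum_{i\in X,\,j\in Y}E_{ij}=\frac{L(|X|-h)(|Y|-h)+1-2\nu(X,Y)}{Lh^2+1}.\tag{9}$$

This is positive whenever $|X|,|Y|\ge h+1$. In particular $\det M>0$.

Suppose that there is an $(h+1)$-biclique. List its vertices first, alternating between the sides, and then list the other vertices. For an initial segment inside the biclique, we have $\nu(X,Y)=0$, and the integers $|X|-h$ and $|Y|-h$ differ by at most one. Their product is therefore nonnegative, and (9) is positive. For longer initial segments, $|X|,|Y|\ge h+1$. So all leading principal minors are positive in this ordering, and $M$ is D-stabilizable by Lemma 3(d).

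Suppose that there is no $h$-biclique, and let $|X|+|Y|=2h$. If $|X|\ne h$, the numerator in (9) is at most $1-L$. If $|X|=h$, it is at most $-1$. Thus every principal minor of order $2h$ is negative. For every positive diagonal $D$, the polynomial $\det(sI+DM)$ then has a negative coefficient. A real monic polynomial with all its zeros in the open left half-plane has positive coefficients, so $M$ is not D-stabilizable. ∎

## 4 | THE COMPLEXITY OF MINIMIZING THE SPECTRAL RADIUS

We return to the hypotheses of Reference 9, so that $A$ is positive definite. We encode a Boolean formula in a saddle point matrix. Each clause becomes an almost undamped oscillator, which can lose energy only through its literals. A large skew-symmetric entry prevents a literal and its negation from both being effective.

Let $\mathcal F$ be a formula as in Lemma 3(c), with $p$ variables and $q\ge1$ clauses. Put $N=2p+4q$, so that $N\ge10$ and $q\le N/4$. Choose integers $T\ge N$ and $G\ge N$, and put $a=9G^3$. For the clause $c\in\{1,\dots,q\}$, let

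$$S_c=\begin{pmatrix}0&3c+2T&T&T\\-(3c+2T)&0&-T&T\\-T&T&0&3c+T\\-T&-T&-(3c+T)&0\end{pmatrix}.$$

We use one index for each of the $2p$ literals, and four indices $(c,1),\dots,(c,4)$ for each clause. Define

$$\mathfrak A=\begin{pmatrix}W&C\\-C^T&S+\Delta\end{pmatrix},\tag{10}$$

where

$$W=\bigoplus_{j=1}^p\begin{pmatrix}1&a\\-a&1\end{pmatrix},\qquad S=\bigoplus_{c=1}^qS_c,\qquad\Delta=\frac1a\bigoplus_{c=1}^q\operatorname{diag}(0,1,1,1).$$

Each block of $W$ belongs to a variable and its negation. The entry of $C$ in the row of a literal and the column $(c,1)$ is $1$ if that literal occurs in clause $c$. All other entries of $C$ vanish, so $\|C\|^2\le3q$.

When the indices $(c,1)$ are ordered last, (10) takes the form (1). The symmetric part of $A$ is diagonal with entries $1$ and $1/a$, so $A$ is positive definite. The row $(c,2)$ of $B$ has its only nonzero entry in column $(c,1)$, so $B$ has full column rank. Every row of $\mathfrak A$ has at most six nonzero entries.

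**Lemma 5.** *The matrices $S_c$ have the following properties.*

*(a) The eigenvalues of $S_c$ are $\pm3\mathrm ic$ and $\pm3\mathrm i(c+T)$. The first entry of every unit eigenvector has modulus at least $1/\sqrt6$.*

*(b) Every off-diagonal entry of $S_c^{-1}$ has modulus at least $2/(9N)$.*

*(c) For every positive diagonal $D$, the matrix $DS_cD$ has an eigenvalue $\mathrm i\varphi$ with $0<\varphi\le(2N/T)\|DS_cD\|$.*

*Proof.* Let a real skew-symmetric matrix $(s_{ij})$ of order four have the eigenvalues $\pm\mathrm i\varphi$ and $\pm\mathrm i\psi$, with $0\le\varphi\le\psi$. Then $\varphi^2+\psi^2=\sum_{i<j}s_{ij}^2$, and $\varphi\psi$ is the modulus of the Pfaffian $s_{12}s_{34}-s_{13}s_{24}+s_{14}s_{23}$. For $S_c$ these quantities are $9c^2+9(c+T)^2$ and $9c(c+T)$, which gives the eigenvalues.

Let $g_1$ and $g_2$ be the squared moduli of the first entries of unit eigenvectors for $3\mathrm ic$ and $3\mathrm i(c+T)$. Then $2g_1+2g_2=1$. Computing the squared norm of the first column of $S_c$ in two ways gives

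$$18g_1c^2+18g_2(c+T)^2=3c^2+6(c+T)^2.$$

Hence $g_1=\frac16$ and $g_2=\frac13$, which completes (a).

Up to sign, an off-diagonal entry of $S_c^{-1}$ is the entry of $S_c$ at the complementary pair of indices, divided by the Pfaffian. Its modulus is therefore at least $T/(9c(c+T))\ge1/(18q)$. This gives (b).

Finally, let $\varphi\le\psi$ belong to $DS_cD$, so that $\psi=\|DS_cD\|$. We have $\varphi\psi=9c(c+T)\det D$. The entries in positions $(1,2)$ and $(3,4)$ give $\psi^2\ge(3c+2T)(3c+T)\det D$. Thus $\varphi/\psi\le9c/(2T)\le2N/T$. ∎

The next two lemmas locate the eigenvalues of $K$ in the satisfiable and the unsatisfiable case.

**Lemma 6.** *If $\mathcal F$ is satisfiable, then (10) has a shift for which $\|K\|\le5T$ and every eigenvalue $\lambda$ of $K$ satisfies*

$$\operatorname{Re}\lambda\ge\frac1{64N^2(N+|\lambda|)^2}.\tag{11}$$

*In addition, either $|\lambda|\le2N$ or $|\lambda|\ge2T$.*

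*Proof.* Fix a satisfying assignment. Take $\omega_j=a^2$ for the false literals and $\omega_j=1$ for all other indices. The entries of $K-(0\oplus S)$ have modulus at most one, so its norm is at most $N$. Hence $\|K\|\le3(q+T)+N\le5T$. Since $0\oplus S$ is normal, each eigenvalue of $K$ is within $N$ of an eigenvalue of $0\oplus S$. The last assertion now follows from Lemma 5(a).

Let $Kx=\lambda x$ and $\|x\|=1$. Split $x$ into the parts $x_1$, $x_0$ and $y$ that belong to the true literals, the false literals and the clauses. The symmetric part of $K$ is a nonnegative diagonal matrix, with entry one at each true literal. Therefore

$$\|x_1\|^2\le\operatorname{Re}\lambda.$$

Let $C_1$ and $C_0$ consist of the rows of $C$ for the true and the false literals. For a diagonal matrix $\Sigma$ with diagonal entries $\pm1$, the eigenvalue equation reads

$$\begin{aligned}(1-\lambda)x_1+\Sigma x_0+C_1y&=0,\\-\Sigma x_1+(a^{-2}-\lambda)x_0+a^{-1}C_0y&=0,\\-C_1^Tx_1-a^{-1}C_0^Tx_0+(S+\Delta-\lambda I)y&=0.\end{aligned}$$

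Put $\delta=(N+|\lambda|)\|x_1\|+N/a$. Since $\|C\|\le N-1$, these equations give

$$\|\Sigma x_0+C_1y\|\le\delta,\qquad|\lambda|\,\|x_0\|\le\delta,\qquad\|(S-\lambda I)y\|\le\delta.\tag{12}$$

By Lemma 5(a) and $T\ge q$, the eigenvalues of the normal matrix $S$ are distinct nonzero integer multiples of $3\mathrm i$.

If $|\lambda|\le1$, then (12) gives $\|y\|\le\delta$, and then $\|x_0\|\le N\delta$.

If $|\lambda|>1$, then (12) gives $\|x_0\|\le\delta$ and $\|C_1y\|\le2\delta$. Let $v$ be a unit eigenvector of $S$ for an eigenvalue nearest to $\lambda$, and write $y=\gamma v+y'$ with $y'\perp v$. All other eigenvalues of $S$ are at distance at least $\frac32$ from $\lambda$, so $\|y'\|\le\delta$. The vector $v$ is supported in one clause, and that clause contains a true literal. Thus $\|C_1v\|\ge1/\sqrt6$ by Lemma 5(a), and $|\gamma|\le\sqrt6(N+1)\delta$.

In both cases

$$1\le\|x_1\|+\|x_0\|+\|y\|\le4N\delta.$$

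Since $N/a\le1/(8N)$, we obtain $(N+|\lambda|)\|x_1\|\ge1/(8N)$, and (11) follows. ∎

**Lemma 7.** *If $\mathcal F$ is not satisfiable, then for every shift of (10) the matrix $K$ has an eigenvalue $\lambda$ with*

$$\operatorname{Re}\lambda\le\frac{2N}G\|K\|,\qquad|\lambda|\le\left(\frac{2N}T+\frac{2N}G\right)\|K\|.$$

*Proof.* Scale the shift so that $\|K\|=1$. By Lemma 1, it suffices to find $\varphi\in[0,2N/T]$ with

$$\sigma_{\min}(K-\mathrm i\varphi I)\le1/G.\tag{13}$$

If $\|K^{-1}\|\ge G$, we take $\varphi=0$. So assume that $\|K^{-1}\|<G$. Then, for all indices $i$ and $j$,

$$|\mathfrak A_{ij}|\le\sqrt{\omega_i\omega_j},\qquad\sqrt{\omega_i\omega_j}\,|(\mathfrak A^{-1})_{ij}|\le G.\tag{14}$$

We first bound the shifts of the clauses from below. The block of $\mathfrak A^{-1}$ on the clause indices is $(S+R)^{-1}$, where $R=\Delta+C^TW^{-1}C$. We have $\|R\|\le(1+3q)/a\le N/a\le1$ and $\|S^{-1}\|=\frac13$. Hence

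$$\|(S+R)^{-1}-S^{-1}\|\le\frac N{6a}\le\frac1{9N}.$$

Let $i\ne j$ belong to the same clause. By Lemma 5(b), $|(\mathfrak A^{-1})_{ij}|\ge1/(9N)$. So (14) gives

$$T\le\sqrt{\omega_i\omega_j}\le9NG.$$

For three distinct indices $i,j,j'$ of one clause, it follows that

$$\omega_i=\frac{\sqrt{\omega_i\omega_j}\sqrt{\omega_i\omega_{j'}}}{\sqrt{\omega_j\omega_{j'}}}\ge\frac{T^2}{9NG}\ge\frac1G.\tag{15}$$

Next, apply (14) to the off-diagonal entries of $W$. For each variable, at least one of its two literals has a shift of size at least $a$. Declare one such literal false. Under this assignment, some clause $c$ has three false literals.

Let $\Omega_c$ be the block of $\Omega$ for this clause, and let $\tilde S=\Omega_c^{-1/2}S_c\Omega_c^{-1/2}$. This is the skew-symmetric part of a principal submatrix of $K$, so $\|\tilde S\|\le1$. By Lemma 5(c), it has a unit eigenvector $v$ for an eigenvalue $\mathrm i\varphi$ with $0<\varphi\le2N/T$. Extend $v$ by zeros.

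By (15), the part of $(K-\mathrm i\varphi I)v$ in clause $c$, which comes from $\Delta$, has norm at most $G/a$. The only other nonzero entries are at the three literals of $c$, and each has modulus at most $\sqrt{G/a}$. Since $a=9G^3$,

$$\|(K-\mathrm i\varphi I)v\|\le\frac1{9G^2}+\frac{\sqrt3}{3G}<\frac1G.$$

This proves (13). ∎

**Theorem 3.** *Consider rational matrices (1) with $A$ positive definite, $B$ of full column rank, and at most six nonzero entries in each row. Fix an integer $d\ge1$.*

*(a) Fix $l\in(0,\frac12]$ and $\theta\in[1,\infty]$. It is NP-hard to distinguish*

$$k_*(l,\theta)\le N\qquad\text{from}\qquad k_*(l,\theta)\ge2^{N^d}.$$

*(b) Fix $l>\frac12$, $\theta\in[1,\infty)$ and $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm always returns an admissible rational pair $(\Omega,l')$ with*

$$k(\Omega,l')\le N^d\,k_*(l,\theta)^{2-\varepsilon}.$$

*Here the algorithm is free to choose $l'$.*

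*Proof.* (a) Take $T=N$ in (10).

Suppose that $\mathcal F$ is satisfiable. For the shift of Lemma 6, all eigenvalues satisfy

$$|\lambda|\le5N,\qquad\operatorname{Re}\lambda\ge\sigma:=(48N^2)^{-2}.\tag{16}$$

Divide this shift by $t=\sigma/(25N^2)$. Then $l\|tK\|\le1$, so the new shift is admissible. For the eigenvalues $t\lambda$, the denominator in (2) is at most 4, and the numerator is at least $2t\sigma-25N^2t^2=t\sigma$. Since $N\ge10$,

$$k_*(l,\theta)\le\frac4{t\sigma}=100\cdot48^4N^{10}\le N^{19}.$$

Suppose that $\mathcal F$ is not satisfiable, and take any shift. Since $l\le\frac12$, the numerator in (2) is at most $2\operatorname{Re}\lambda$. The eigenvalue of Lemma 7 thus gives

$$1-\rho(\Gamma)^2\le4N\|K\|/G.$$

By Lemma 1, there is also an eigenvalue with $|\lambda|\ge\|K\|/(2N)$. It gives

$$1-\rho(\Gamma)^2\le\frac2{l^2|\lambda|}\le\frac{4N}{l^2\|K\|}.$$

The smaller of these two bounds is at most their geometric mean. Therefore every shift has

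$$k(\Omega,l)\ge\frac{l\sqrt G}{4N}.\tag{17}$$

Now append an identity block to $A$, and zero rows to $B$, so that the order becomes $N'=N^{19}$. In the satisfiable case, give the new indices the shift $1/t$. The number $\lambda=1$ satisfies (16), so we still have $k_*(l,\theta)\le N'$. In the other case (17) persists, because the new iteration matrix contains the old one as a direct summand. Choose $G\ge N$ so that the right side of (17) is at least $2^{(N')^d}$. This requires only polynomially many bits, and (a) follows from Lemma 3(c).

(b) Take $G=T^2$ in (10).

If $\mathcal F$ is satisfiable, divide the shift of Lemma 6 by $t=1/(5lT)$. The result is admissible, and the denominator in (2) is at most 4. For $|\lambda|\le2N$, the numerator is at least $2t/(576N^4)$ by (11). For $|\lambda|\ge2T$, it is at least $4(2l-1)/(25l^2)$. Hence

$$k_*(l,\theta)\le\gamma_lN^4T,\tag{18}$$

where $\gamma_l$ depends only on $l$.

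If $\mathcal F$ is not satisfiable, let $(\Omega,l')$ be any admissible pair for which the iteration converges. Then $l'\|K\|\le\theta$, and $\|K\|\le8\theta N$ by Lemma 2. For the eigenvalue of Lemma 7, formula (2) gives

$$1-|\mu|^2\le2\operatorname{Re}\lambda+2l'|\lambda|^2\le\frac{4N\|K\|}{T^2}+\frac{32N^2l'\|K\|^2}{T^2}\le\frac{288\,\theta^2N^3}{T^2}.$$

So every admissible pair has

$$k(\Omega,l')\ge k_0:=\frac{T^2}{288\,\theta^2N^3}.\tag{19}$$

Take $T=N^j$, with a constant $j$ so large that $N^d(\gamma_lN^4T)^{2-\varepsilon}\le k_0/2$ for all $N\ge10$. By (18) and (19), an algorithm as in the statement returns a pair with $k\le k_0/2$ if $\mathcal F$ is satisfiable, and with $k\ge k_0$ otherwise. The corresponding matrix $\Gamma$ is rational, so its spectral radius can be approximated in polynomial time accurately enough to separate these cases. This would decide satisfiability. ∎

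*Remark 2.* In part (b), all numerators and denominators in $\mathfrak A$ are bounded by a polynomial in $N$. Under the same restriction, the proof of (a) gives the gap between $N$ and $N^d$ for every fixed $d\ge2$. The symmetric part $H$ of $A$ is diagonal in all these matrices. Thus the choice of $P$ and $Q$ as multiples of $H$ and $I$, which is used in the experiments of Reference 9, is among the shifts considered.

## 5 | AN ALGORITHM WITH THE OPTIMAL EXPONENT

For $l>\frac12$, the term $(2l-1)|\lambda|^2$ in (2) damps every eigenvalue that is not small, even one on the imaginary axis. It is then enough to make $K$ well conditioned. We do this by bounding the entries of $K$ and $K^{-1}$. After taking logarithms this is a shortest path problem, as is usual for scaling problems of this kind [25].

For a rational matrix $\mathfrak A$, define the symmetric arrays

$$\alpha_{ij}=\left\lceil\log_2\max\{|\mathfrak A_{ij}|,|\mathfrak A_{ji}|\}\right\rceil,\qquad\beta_{ij}=\left\lceil\log_2\max\{|(\mathfrak A^{-1})_{ij}|,|(\mathfrak A^{-1})_{ji}|\}\right\rceil,$$

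with the value $-\infty$ when the maximum is zero. For an integer $\zeta\ge0$, consider the difference constraints

$$\alpha_{ij}\le u_i-v_j\le\zeta-\beta_{ij},\qquad1\le i,j\le N.\tag{20}$$

**Algorithm 1.** Selection of a diagonal shift

1. Input $\mathfrak A$ and a rational $l>0$, and compute $\alpha$ and $\beta$.
2. For $\zeta=0,1,\dots$, test (20) by the Bellman–Ford algorithm. Stop at the first feasible $\zeta$, with an integer solution $(u,v)$.
3. Return $\omega_i=lN\,2^{u_i-v_i}$ for $i=1,\dots,N$.

**Theorem 4.** *Let (1) be rational, with $A$ positive definite and $B$ of full column rank, and let $\theta\in[1,\infty)$. Algorithm 1 runs in polynomial time and returns a shift with $l\|K\|\le1$. This shift has the following properties.*

*(a) If $l>\frac12$, then*

$$k(\Omega,l)\le\frac{2^{18}l^2\theta^2}{2l-1}\,N^8\,k_*(\theta)^2.$$

*(b) For any $l>0$, GMRES with the right preconditioner $\Omega+l\mathfrak A$, run in the inner product defined by $\Omega^{-1}$, halves the norm of any initial residual within $\lceil512\,\theta N^4k_*(\theta)\rceil$ steps.*

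*Proof.* Let $\Omega'$ be any shift, let $K'$ be its scaled matrix, and put $\kappa'=\|K'\|\,\|K'^{-1}\|$. Rescale $\Omega'$ so that $\|K'\|=\frac12$, which does not change $\kappa'$. With $u_i=-v_i=\frac12\log_2\omega_i'$, the entries of $K'$ and $K'^{-1}$ give

$$u_i-v_j\ge\alpha_{ij},\qquad u_i-v_j+\beta_{ij}\le2+\log_2\kappa'.$$

So (20) is feasible as soon as $\zeta\ge2+\log_2\kappa'$, and the algorithm stops with $2^\zeta\le8\kappa'$.

Taking $\Omega'=I$ shows that $\zeta$ is bounded by a polynomial in the input length. The same holds for the moduli of the finite $\alpha_{ij}$ and $\beta_{ij}$. The numbers $u_i$ and $v_i$ found by the Bellman–Ford algorithm are lengths of paths with at most $2N$ edges, so they too have polynomial magnitude. Hence the output has polynomially many bits, and the running time is polynomial.

By Lemma 2, every admissible pair $(\Omega',l')$ satisfies $\kappa'\le32\,\theta N^2k(\Omega',l')$. Therefore

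$$2^\zeta\le256\,\theta N^2k_*(\theta).$$

For the returned shift, we average the constraints (20) for $(i,j)$ and $(j,i)$. This gives

$$lN\,2^{\alpha_{ij}}\le\sqrt{\omega_i\omega_j}\le lN\,2^{\zeta-\beta_{ij}}.$$

The entries of $K$ thus have modulus at most $1/(lN)$, and those of $K^{-1}$ at most $lN2^\zeta$. Consequently,

$$l\|K\|\le1,\qquad\|K^{-1}\|\le256\,l\theta N^4k_*(\theta).\tag{21}$$

If $l>\frac12$, then (2) gives $1-|\mu|^2\ge(2l-1)/(4\|K^{-1}\|^2)$ for every eigenvalue. With (21), this proves (a).

For (b) we use the averaging argument of the mean ergodic theorem. The method is equivalent to Euclidean GMRES for $F=K(I+lK)^{-1}$. Since $K$ is positive semidefinite, the matrix

$$Y=I-2lF=(I-lK)(I+lK)^{-1}$$

has norm at most one. For $j\ge1$, the matrix

$$\frac{I+Y}2\cdot\frac1j\sum_{i=0}^{j-1}Y^i=\frac1{2lj}(I-Y^j)K^{-1}$$

is a polynomial in $F$ of degree $j$ with constant term one. Its norm is at most $\|K^{-1}\|/(lj)$. Now (b) follows from (21) and the minimal residual property. ∎

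*Remark 3.* Since $k_*(\theta)\le k_*(l,\theta)$, Theorems 3(b) and 4(a) show that 2 is the best exponent attainable in polynomial time for $l>\frac12$, unless P = NP. Algorithm 1 uses $\mathfrak A^{-1}$. Its purpose is to locate this limit, and it is not meant as a practical way to solve one system.

## 6 | CONCLUSIONS

We have studied the choice of diagonal shifts in the PESS iteration. For a positive definite (1,1) block, the weight $l$ determines how well the optimal cost can be approached in polynomial time. For $l\le\frac12$, even a linear and an exponential cost are NP-hard to distinguish. For $l>\frac12$, under a fixed bound on $l\|K\|$, the square of the optimal cost is attainable up to a polynomial factor, and no lower power is attainable unless P = NP. Without positive definiteness, the convergence questions themselves are hard: D-stability is $\forall\mathbb R$-complete and D-stabilizability is NP-hard.

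The lower bounds are worst-case statements about the stationary iteration with $N$ independent shifts. They do not cover the tuning of a few scalars, or special families such as discrete Oseen problems. Nor do they cover GMRES, which by Theorem 4(b) comes within a polynomial factor of the best admissible stationary cost. We leave open whether D-stabilizability is $\exists\mathbb R$-complete, and whether Theorem 3 holds for symmetric $A$.

## REFERENCES

1. Benzi M, Golub GH, Liesen J. Numerical solution of saddle point problems. Acta Numer. 2005;14:1–137.
2. Bai Z-Z, Yin J-F, Su Y-F. A shift-splitting preconditioner for non-Hermitian positive definite matrices. J Comput Math. 2006;24:539–52.
3. Cao Y, Du J, Niu Q. Shift-splitting preconditioners for saddle point problems. J Comput Appl Math. 2014;272:239–50.
4. Chen C, Ma C-F. A generalized shift-splitting preconditioner for saddle point problems. Appl Math Lett. 2015;43:49–55.
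5. Cao Y, Li S, Yao L-Q. A class of generalized shift-splitting preconditioners for nonsymmetric saddle point problems. Appl Math Lett. 2015;49:20–7.
6. Zheng Q-Q, Lu L-Z. Extended shift-splitting preconditioners for saddle point problems. J Comput Appl Math. 2017;313:70–81.
7. Huang Z-G, Wang L-G, Xu Z, Cui J-J. Parameterized generalized shift-splitting preconditioner for nonsymmetric saddle point problems. Comput Math Appl. 2018;75:349–73.
8. Wang N-N, Li J-C. A class of new extended shift-splitting preconditioners for saddle point problems. J Comput Appl Math. 2019;357:123–45.
9. Vakili S, Ebadi G, Vuik C. A parameterized extended shift-splitting preconditioner for nonsymmetric saddle point problems. Numer Linear Algebra Appl. 2022;e2478.
10. Huang Z-G, Wang L-G, Xu Z, Cui J-J. A modified generalized shift-splitting preconditioner for nonsymmetric saddle point problems. Numer Algorithms. 2018;78:297–331. arXiv:1701.04157.
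11. Braatz RD, Morari M. Minimizing the Euclidean condition number. SIAM J Control Optim. 1994;32:1763–8.
12. Arrow KJ, McManus M. A note on dynamic stability. Econometrica. 1958;26:448–54.
13. Fisher ME, Fuller AT. On the stabilization of matrices and the convergence of linear iterative processes. Proc Cambridge Philos Soc. 1958;54:417–25.
14. Ballantine CS. Stabilization by a diagonal matrix. Proc Amer Math Soc. 1970;25:728–34.
15. Kushel OY. Unifying matrix stability concepts with a view to applications. SIAM Rev. 2019;61:643–729.
16. Chen J, Fan MKH, Yu C-C. On D-stability and structured singular values. Systems Control Lett. 1995;24:19–24.
17. Poljak S, Rohn J. Checking robust nonsingularity is NP-hard. Math Control Signals Systems. 1993;6:1–9.
18. Coxson GE. The P-matrix problem is co-NP-complete. Math Program. 1994;64:173–8.
19. Toker O, Özbay H. On the complexity of purely complex μ computation and related problems in multidimensional systems. IEEE Trans Automat Control. 1998;43:409–14.
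20. Blondel V, Tsitsiklis JN. NP-hardness of some linear control design problems. SIAM J Control Optim. 1997;35:2118–27.
21. Davies EB, Simon B. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. J Approx Theory. 2006;141:189–213.
22. Schaefer M. Realizability of graphs and linkages. In: Pach J, editor. Thirty essays on geometric graph theory. New York: Springer; 2013. p. 461–82.
23. Garey MR, Johnson DS. Computers and intractability: a guide to the theory of NP-completeness. San Francisco: Freeman; 1979. Problems GT4 and GT24.
24. Tovey CA. A simplified NP-complete satisfiability problem. Discrete Appl Math. 1984;8:85–9.
25. Rothblum UG, Schneider H. Characterizations of optimal scalings of matrices. Math Program. 1980;19:121–36.
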